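# Error Autocorrelation Estimation in the Semiparametric fMRI Model with Many Response Coefficients: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract:* The difference-based estimate of the error autocorrelation matrix in functional magnetic resonance imaging (fMRI) is computed after fitting $\ell m$ hemodynamic response coefficients to $n$ scans. Its theory keeps $\ell m$ fixed. We ask how large $\ell m$ may be, for binary stimuli, a design of full rank, and a fixed short-memory error process. For a fixed number $\ell$ of event types, the estimate, suitably banded and with no bias correction, is consistent for all such designs if and only if $(n-\ell m)/(n\log n)^{1/2}\to\infty$. Almost all degrees of freedom may therefore be spent on the response. For finitely dependent errors and $\ell m$ of order $n$, we find the exact order of the worst-case error. When fewer than $n^{1/2}/25$ degrees of freedom remain, there are designs for which no estimate is consistent uniformly in the response. For independent and identically distributed stimuli and finitely dependent Gaussian errors, the usual normal limit holds with $n$ replaced by $n-\ell m$, provided $(n-\ell m)/(n\log n)^{2/3}\to\infty$. The main tool is an equidistribution inequality for the residual space of an integer Toeplitz design.

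*Key words and phrases:* Autocorrelation matrix, difference-based method, fMRI, height of a subspace, many regressors, Toeplitz design.

## 1. Introduction

The noise in an fMRI time series is serially correlated, and tests for brain activity need an estimate of its autocorrelation matrix $\mathbf R$. The noise is not observed, so one first fits the hemodynamic response function (HRF) and then works with residuals. In the semiparametric model of Zhang and Yu (2008), each of $\ell$ event types has an HRF with $m$ free coefficients. Guo and Zhang (2015), building on Zhang et al. (2008), estimated $\mathbf R$ from differenced residuals and proved consistency for random stimuli with $\ell$ and $m$ fixed.

In applications $\ell m$ need not be small. The data of Guo and Zhang (2015) have six event types, $m=18$, and runs of 185 scans. A run-by-run fit, as in their (2.11), has 108 coefficients for 185 observations. How many coefficients can be fitted before the residuals misrepresent $\mathbf R$?

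Residual autocorrelations have a design-dependent bias (Durbin and Watson (1950)), and corrections for fMRI were studied by Worsley et al. (2002) and Marchini and Smith (2003). With $p$ general regressors the bias can be of order $p/n$, which suggests that $\ell m=o(n)$ is needed. Recent work for general designs uses the residual projection explicitly: Yin (2019) to calibrate tests for serial correlation, Mikusheva and Sølvsten (2023) to measure bias under weak exogeneity, and Chen (2026) to study which covariances are identified from residuals. The difference-based methods of Tecuapetla-Gómez and Munk (2017) and Chan (2022) remove trends and jumps, but not a high-dimensional convolution. The closest precedent we know is Ljung and Yuan (1985). Their variance formula for a fitted transfer function suggests that a long impulse response removes the same fraction of noise at every frequency. It requires a regular input spectrum and an $m$ that grows slowly relative to $n$.

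We show that this even removal holds, in a quantitative sense, for every binary design of full rank, however ill-conditioned. Write $q=n-1-\ell m$. For fixed $\ell$ and a fixed short-memory error process, the estimated autocovariances shrink by the common factor $q/n$ as long as $q/(n\log n)^{1/2}\to\infty$, and this factor cancels in the autocorrelations. We construct designs showing that the condition on $q$ is necessary for this estimate, including the logarithm.

Section 2 recalls the model and the estimate, Section 3 states the results, and Section 4 discusses their limits. Conditions and proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The maximal absolute row and column sums are $\|\cdot\|_\infty$ and $\|\cdot\|_1$. For a function $\phi$ on $[-\pi,\pi]$, put $\langle\phi\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}\phi(\lambda)\,d\lambda$. Positive constants $c$ and $C$ are free of $n$ and of the design, except that they may depend on $\ell$ where $\ell$ is fixed.

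## 2. Model and Method

### 2.1. Semiparametric model for single-voxel fMRI

Number the scans $0,\ldots,n-1$, where $n\ge4$. The model is

$$\mathbf y=\mathbf S\mathbf h+\mathbf d+\boldsymbol\epsilon,\qquad \mathbf S=(\mathbf S_1,\ldots,\mathbf S_\ell),\qquad \mathbf S_j=\{s_j(i-k)\}_{0\le i<n,\ 0\le k<m}.$$

Here $s_j(t)\in\{0,1\}$ indicates an event of type $j$ at time $t$, with $s_j(t)=0$ for $t<0$. The HRF vector $\mathbf h\in\mathbb R^{\ell m}$ is unrestricted, and $\mathbf d$ is a drift. Both $\ell$ and $m$ may depend on $n$ unless stated otherwise.

Let $\mathbf D_1$ and $\mathbf D_2$ be the matrices of first and second differences, and put

$$\mathbf X=\mathbf D_1\mathbf S,\qquad N=n-1,\qquad p=\ell m,\qquad q=N-p\ge1.$$

We assume that $\mathbf X$ has full column rank, as the estimate below requires. No lower bound on its singular values is imposed.

### 2.2. Assumption of the error process

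The errors are stationary, with autocovariances $\gamma(k)$, autocorrelations $\rho(k)$, and spectral density $f(\lambda)=\sum_k\gamma(k)e^{\mathrm ik\lambda}$. Their law does not depend on $n$. Condition A1 in the Appendix asks for $\sum_k k^2|\gamma(k)|<\infty$ and summable fourth cumulants. It covers finitely dependent processes with bounded fourth moments, and stationary ARMA processes whose innovations are i.i.d. with a finite fourth moment.

### 2.3. Estimation of the error autocorrelation matrix

We use the estimate of Guo and Zhang (2015) unchanged. Let

$$\widehat{\mathbf h}=(\mathbf X^T\mathbf X)^{-1}\mathbf X^T\mathbf D_1\mathbf y,\qquad \widehat{\mathbf e}=\mathbf D_2(\mathbf y-\mathbf S\widehat{\mathbf h}),\qquad \widehat\gamma_e(k)=\frac1n\sum_i\widehat e_i\widehat e_{i+k}.$$

The autocovariances of $\mathbf D_2\boldsymbol\epsilon$ are

$$\gamma_e(k)=\gamma(k-2)-4\gamma(k-1)+6\gamma(k)-4\gamma(k+1)+\gamma(k+2).$$

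Fix a banding parameter $g=g_n$ with $1\le g\le n-3$, and collect the lags $0,\ldots,g$ in vectors. These equations define matrices $A_g$ and $B_g$ through

$$\boldsymbol\gamma_e=A_g\boldsymbol\gamma+B_g\{\gamma(g+1),\gamma(g+2)\}^T.\tag{2.1}$$

Put $\widehat{\boldsymbol\gamma}=A_g^{-1}\widehat{\boldsymbol\gamma}_e$, with $\widehat\gamma(k)=0$ for $k>g$. Then $\widehat\rho(k)=\widehat\gamma(k)/\widehat\gamma(0)$ and $\widehat{\mathbf R}=\{\widehat\rho(|i-j|)\}$. If $\widehat\gamma(0)=0$, we count the error of $\widehat{\mathbf R}$ as infinite.

For constants $D>0$ and $0<\omega<1/2$, the refined inverse $\widehat{\mathbf R}_*^{-1}$ equals $\widehat{\mathbf R}^{-1}$ if $\widehat{\mathbf R}$ is positive definite and $\|\widehat{\mathbf R}^{-1}\|_\infty\le Dn^\omega$. Otherwise it is the identity. Neither matrix estimate depends on $\mathbf h$.

## 3. Theoretical Results

Let $P=\mathbf I-\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf X^T$, and let $\tau_k=\sum_iP(i,i+k)$ be its $k$th diagonal sum. The function

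$$K(\lambda)=q+2\sum_{k\ge1}\tau_k\cos k\lambda$$

describes how the $q$ residual degrees of freedom are distributed over frequencies. For general regressors, $|\tau_1|$ can be of order $\min(p,q)$. Our first result is a deterministic bound for binary convolution designs.

**Theorem 1.** *For every binary design such that $\mathbf X$ has full column rank, and every $k\ge1$,*

$$|\tau_k|\le 11\,k\,\ell\,(m\log n)^{1/2}.$$

This is in the spirit of the equidistribution theorems of Erdős and Turán (1950) and Bilu (1997), with the residual space in place of the zeros of a polynomial. The proof combines two classical ideas. The first, from orthogonal polynomials on the unit circle, is that traces of the shift are quadratic in partial correlations (Simon (2005)). The second is the comparison of heights of rational subspaces (Schmidt (1991)). Heights bound the sum of the squared partial correlations and take the place of an eigenvalue assumption.

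Define

$$r_n=\frac1{q^{1/2}}+\frac{\ell(m\log n)^{1/2}}q,\qquad \delta_n=g_n^6r_n+\sum_{k>g_n}k^2|\gamma(k)|.$$

**Theorem 2.** *Assume A1–A3 in the Appendix, and $\delta_n\to0$. Then*

$$\|\widehat{\mathbf R}-\mathbf R\|_\infty=O_P(\delta_n).$$

*If A4 also holds, then $\|\widehat{\mathbf R}_*^{-1}-\mathbf R^{-1}\|_\infty=O_P(\delta_n)$. If in addition $n^\omega g_n^6r_n\to0$, then $E(\|\widehat{\mathbf R}_*^{-1}-\mathbf R^{-1}\|_\infty^2)\to0$.*

For example, suppose that $\ell$ and $g$ are fixed, the errors are $g$-dependent, and the HRF uses 99% of the degrees of freedom. The rate is still $(\log n/n)^{1/2}$. The proof also gives $n\widehat\gamma(0)/q\to\gamma(0)$ in probability, so in this example $\widehat\gamma(0)$ recovers only 1% of the variance.

**Remark 1.** The number of event types may diverge. If $p/n\to c\in(0,1)$, then $r_n=O\{(\log n/m)^{1/2}\}$. Some requirement on $m$ is needed, because the result comes from the lag structure. To see this, take $m=1$, $\ell=\lfloor cn\rfloor$ with $0<c<1/2$, and $s_j(t)=\mathrm I(t\ge2j)$. Then $P$ erases $\ell$ nonadjacent coordinates. For i.i.d. $N(0,1)$ errors, $\widehat\gamma_e(0)\to6-8c$ and $\widehat\gamma_e(1)\to-4+6c$ in probability. By (A.8) below, $\widehat{\mathbf R}$ is inconsistent for every $g$.

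When $\ell$ is fixed and $p$ is of order $n$, the rate $r_n$ is of order $(n\log n)^{1/2}/q$. This order is attained.

**Theorem 3.** *Let $\ell$ be fixed, $\liminf p/n>0$, and $q\to\infty$. Let $\mathbf d=\mathbf 0$ and let the errors be i.i.d. $N(0,1)$. There are designs satisfying A3 and a constant $c>0$ such that, with probability tending to one,*

$$\|\widehat{\mathbf R}-\mathbf R\|_\infty\ge c\min\Big\{1,\frac{(n\log n)^{1/2}}q\Big\}$$

*simultaneously for all $1\le g\le n-3$.*

In particular, no data-driven choice of $g\ge1$ avoids this error. With slightly fewer degrees of freedom, the obstruction applies to all estimates.

**Theorem 4.** *Let $q\le n^{1/2}/25$ and $\mathbf d=\mathbf 0$. There are designs satisfying A3, with at most three events of each type, two Gaussian error processes satisfying A1 and A4, and a constant $c>0$ such that every estimate $\widetilde{\mathbf R}$ obeys*

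$$\liminf_{n\to\infty}\ \max\ \sup_{\mathbf h\in\mathbb R^p}\Pr(\|\widetilde{\mathbf R}-\mathbf R\|_\infty\ge c)\ge\frac12,$$

*where the maximum is over the two processes.*

**Corollary 1.** *Let $\ell$ be fixed and $m=m_n$. The following are equivalent.*

1. *$q/(n\log n)^{1/2}\to\infty$.*
2. *There is a sequence $g_n\ge1$ such that $\|\widehat{\mathbf R}-\mathbf R\|_\infty\to0$ in probability for all error processes, drifts, and sequences of designs satisfying A1–A3.*

For random stimuli the bias is smaller than in the worst case, and a limit law is available. Put $\boldsymbol\rho=\{\rho(1),\ldots,\rho(g)\}^T$ and $\mathbf G=\gamma(0)^{-1}(-\boldsymbol\rho,\mathbf I_g)A_g^{-1}$, and let

$$\Omega(k,l)=2\big\langle|1-e^{\mathrm i\lambda}|^8f(\lambda)^2\cos k\lambda\cos l\lambda\big\rangle,\qquad0\le k,l\le g.$$

**Theorem 5.** *Assume A2, B1, and B2 in the Appendix, and $q/(n\log n)^{2/3}\to\infty$. Then $\mathbf X$ has full column rank with probability tending to one, and*

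$$q^{1/2}(\widehat{\boldsymbol\rho}-\boldsymbol\rho)\xrightarrow{D}N(\mathbf 0,\mathbf G\Omega\mathbf G^T).$$

The limit does not involve $\ell$, $m$, or the law of the stimuli. To first order, the estimate behaves as if it came from a run of $q$ scans without stimuli.

## 4. Discussion

For a fixed number of event types and short-memory errors, the difference-based estimate is consistent for all binary designs of full rank exactly when $q/(n\log n)^{1/2}\to\infty$. The HRF itself need not be estimated well.

Theorem 3 concerns this particular estimate. For arbitrary estimates, Theorems 2 and 4 place the threshold between the orders $n^{1/2}$ and $(n\log n)^{1/2}$, and we have not closed that gap. Theorem 4 uses the fact that $\mathbf h$ is unrestricted. We have not optimized the constant in Theorem 1 or the power of $g_n$ in Theorem 2, and the bounds are not numerically informative at $n=185$. The null distributions of the test statistics of Zhang and Yu (2008) for growing $m$ are a separate question.

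## Appendix: Conditions and Proofs

**Condition A.**

A1. The process $\{\epsilon_i\}$ does not depend on $n$. It is second-order stationary, with mean zero, finite fourth moments, and $\gamma(0)>0$. Moreover,

$$\sum_kk^2|\gamma(k)|<\infty,\qquad \sup_i\sum_{j,k,l}|\mathrm{cum}(\epsilon_i,\epsilon_j,\epsilon_k,\epsilon_l)|<\infty.$$

A2. The drift is nonrandom and $\|\mathbf D_1\mathbf d\|\le C$. This holds for samples of a fixed function of bounded variation.

A3. The stimuli are nonrandom and binary, and $\mathbf X$ has full column rank.

A4. $\min_\lambda f(\lambda)>0$.

**Condition B.**

B1. The banding parameter $g\ge1$ is fixed. The errors satisfy A1, are Gaussian, and have $\gamma(k)=0$ for $k>g$.

B2. The number $\ell$ is fixed. The vectors $\{s_1(t),\ldots,s_\ell(t)\}$, $t\ge0$, are i.i.d. and independent of the errors. Their law on $\{0,1\}^\ell$ is fixed and has a nonsingular covariance matrix.

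**Notation.**

1. We identify a sequence $v\in\ell^2(\mathbb Z)$ with $v(z)=\sum_tv_tz^t$, $z=e^{\mathrm i\lambda}$, and extend finite vectors by zero. A function $\phi$ also denotes multiplication by $\phi$. Thus $z$ is the forward shift.

2. For a space $V$ of real sequences with a finite orthonormal basis $\{v_a\}$, let $P_V$ be the projection onto $V$, and put $K_V(\lambda)=\sum_a|v_a(e^{\mathrm i\lambda})|^2$. Then $\mathrm{tr}(P_V\phi)=\langle\phi K_V\rangle$. Separating real and imaginary parts gives
$$K_V(\lambda)\le2\sup\{|v(e^{\mathrm i\lambda})|^2:v\in V,\ \|v\|=1\}.$$
For $V=\mathrm{range}(P)$ we have $K_V=K$.

3. Put $x_j(t)=s_j(t+1)-s_j(t)$ for $t<N$, and $x_j(t)=0$ otherwise. This is an integer sequence with $\|x_j\|^2\le n$. For $\nu\ge1$, let $\mathbf X_\nu$ have entries $x_j(i-k)$, with rows $\nu-m\le i<N$ and columns $1\le j\le\ell$, $0\le k<\nu$. Then $\mathbf X_m=\mathbf X$.

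4. Given one binary sequence $s$, set $s_j(t)=s\{t-(j-1)m\}$. The resulting $\mathbf S$ is the matrix of a single event type with $p$ lags. We call it the design generated by $s$.

We prove Lemmas 1–7 first, and then the main results.

**Lemma 1.** *Suppose that $\mu\ge m$ and $\mathbf X_\mu$ has full column rank. For all positive integers $k$ and $u$,*

$$|\tau_k|\le\ell+(\ell+1)\{k+(k+u+m-\mu-1)_+\}+\frac{4k^2\ell\mu\log n}{u}.$$

*Proof:* For integers $a\le b$, let $E[a,b]$ consist of the real sequences supported on $\{b+1-m,\ldots,N-1+a\}$ that are orthogonal to $z^ix_j$ for all $a\le i\le b$ and all $j$. These spaces decrease as $[a,b]$ grows, and

$$zE[a,b]=E[a+1,b+1],\qquad E[a,b]\cap E[a+1,b+1]=E[a,b+1].$$

Write $E_\nu=E[0,\nu-1]=\ker\mathbf X_\nu^T$, so that $E_m=\mathrm{range}(P)$. For $\nu\le\mu$, the matrix $\mathbf X_\nu$ arises from $\mathbf X_\mu$ by deleting columns and adding rows. It therefore has full column rank, and $\dim E_\nu=N+m-(\ell+1)\nu$.

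For $1\le b-a<\mu$, let $F[a,b]=E[a,b-1]\ominus E[a,b]$, with projection $\Pi[a,b]$. This space has dimension $\ell+1$. Put

$$\alpha_\nu=\|\Pi[0,\nu]-\Pi[1,\nu]\|_F,\qquad2\le\nu<\mu.$$

*Step 1: heights bound the $\alpha_\nu$.* Let $H_\nu$ be the logarithm of the covolume of the lattice of integer points in $E_\nu$, with $H_\nu=0$ for the zero space. A Gram determinant of independent integer vectors is at least one, so $H_\nu\ge0$. The integer lattices of a rational subspace and of its orthogonal complement have equal covolumes (Schmidt (1991), Chapter I). Hadamard's inequality for the columns of $\mathbf X_\nu$ therefore gives

$$0\le H_\nu\le\tfrac12\ell\nu\log n.\tag{A.1}$$

Let $\Gamma[a,b]$ be the image under $\Pi[a,b]$ of the integer points of $E[a,b-1]$. It is a full lattice in $F[a,b]$, with covolume $\exp(H_{b-a}-H_{b-a+1})$. We have

$$E[0,\nu-1]\subset E[1,\nu-1],\qquad E[0,\nu-1]\cap E[1,\nu]=E[0,\nu].$$

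Hence $\Pi[1,\nu]$ maps $F[0,\nu]$ injectively into $F[1,\nu]$. It also maps $\Gamma[0,\nu]$ into $\Gamma[1,\nu]$, because $\Pi[1,\nu]\Pi[0,\nu]v=\Pi[1,\nu]v$ for $v\in E[0,\nu-1]$.

Let $\theta_1,\ldots,\theta_{\ell+1}\in(0,1]$ be the singular values of this map, and put $\Delta_\nu=H_{\nu+1}-H_\nu$. A full sublattice has at least the covolume of the lattice containing it, so $\prod_i\theta_i\ge\exp(\Delta_\nu-\Delta_{\nu-1})$. Thus

$$\alpha_\nu^2=2\sum_i(1-\theta_i^2)\le-4\sum_i\log\theta_i\le4(\Delta_{\nu-1}-\Delta_\nu).$$

In particular, $\Delta_\nu$ is nonincreasing. If $\mu-u\ge2$, then (A.1) gives $\Delta_1\le\ell\log n$ and

$$u\Delta_{\mu-u}\ge H_\mu-H_{\mu-u}\ge-\tfrac12\ell(\mu-u)\log n.$$

Consequently,

$$\sum_{\nu=2}^{\mu-u}\alpha_\nu^2\le4(\Delta_1-\Delta_{\mu-u})\le\frac{4\ell\mu\log n}u.\tag{A.2}$$

*Step 2: traces are quadratic in the $\alpha_\nu$.* Telescoping gives

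$$\tau_k=\mathrm{tr}(P_{E_1}z^k)-\sum_{\nu=1}^{m-1}\mathrm{tr}(\Pi[0,\nu]z^k).$$

The first term has modulus at most $\ell$, since $E_1$ has codimension $\ell$ in a coordinate subspace. Every other term has modulus at most $\ell+1$.

Now let $k+1\le\nu\le\mu-k-u$. By shift invariance,

$$\mathrm{tr}(\Pi[0,\nu]z^k)=\mathrm{tr}(\Pi[0,\nu]z^k\Pi[0,\nu])=\mathrm{tr}(\Pi[0,\nu]\Pi[k,\nu+k]z^k).$$

We have $F[0,\nu+k]\subset E[0,\nu]\subset E[k,\nu]$ and $F[k,\nu+k]\subset E[k,\nu]$. Therefore the three products $\Pi[0,\nu]\Pi[0,\nu+k]$, $\Pi[k,\nu]\Pi[0,\nu+k]$, and $\Pi[k,\nu]\Pi[k,\nu+k]$ vanish. This yields

$$\Pi[0,\nu]\Pi[k,\nu+k]=(\Pi[0,\nu]-\Pi[k,\nu])(\Pi[k,\nu+k]-\Pi[0,\nu+k]).$$

Since $\|\Pi[a,b]-\Pi[a+1,b]\|_F=\alpha_{b-a}$, the Cauchy–Schwarz inequality gives

$$|\mathrm{tr}(\Pi[0,\nu]z^k)|\le\Big(\sum_{i=\nu-k+1}^{\nu}\alpha_i\Big)\Big(\sum_{i=\nu+1}^{\nu+k}\alpha_i\Big)\le\frac k2\sum_{i=\nu-k+1}^{\nu+k}\alpha_i^2.$$

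Each $i$ occurs for at most $2k$ values of $\nu$. By (A.2), these terms contribute at most $4k^2\ell\mu(\log n)/u$. At most $k+(k+u+m-\mu-1)_+$ values of $\nu$ remain. ∎

**Lemma 2.** *For $\phi=\sum_k\phi^{(k)}z^k$, define the submultiplicative norm $\|\phi\|_*=\sum_k(1+|k|)|\phi^{(k)}|$. Under A3, for any $\psi_1,\ldots,\psi_u$ of finite norm,*

$$|\mathrm{tr}(P\psi_1P\psi_2\cdots P\psi_u)-\langle\psi_1\cdots\psi_uK\rangle|\le(u-1)(\ell+1)\prod_i\|\psi_i\|_*.$$

*Proof:* Let $V=\mathrm{range}(P)$. If $v\in V$, $v_{N-1}=0$, and $v\perp z^{-1}x_j$ for all $j$, then $zv\in V$. Hence $\dim(V+zV)\le q+\ell+1$. By induction and shift invariance, $\dim(V+z^kV)\le q+|k|(\ell+1)$.

Thus $(I-P)z^kP$ is a contraction of rank at most $|k|(\ell+1)$, and $(I-P)\psi P$ has trace norm at most $(\ell+1)\|\psi\|_*$. Remove the inner projections one at a time, using $P\phi P\psi P=P\phi\psi P-P\phi(I-P)\psi P$. ∎

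**Lemma 3.** *Assume A1–A3. Put $\phi_k=|1-z|^2\cos k\lambda$ and $f_1=|1-z|^2f$, so that $\langle\phi_kf_1\rangle=\gamma_e(k)$. For $0\le k\le n-3$,*

$$|E\{n\widehat\gamma_e(k)\}-\langle\phi_kf_1K\rangle|\le C(k+1)\ell,\qquad\mathrm{var}\{n\widehat\gamma_e(k)\}\le Cq.$$

*Proof:* Write $\mathbf D_2=\mathbf D_0\mathbf D_1$, where $\mathbf D_0$ takes first differences on $\mathbb R^N$. Define a symmetric matrix $Q_k$ by $v^TQ_kv=\sum_i(\mathbf D_0v)_i(\mathbf D_0v)_{i+k}$. Then $\|Q_k\|\le4$, and

$$n\widehat\gamma_e(k)=(\boldsymbol\epsilon+\mathbf d)^T\mathbf D_1^TPQ_kP\mathbf D_1(\boldsymbol\epsilon+\mathbf d).\tag{A.3}$$

By A1 and A2, the terms involving $\mathbf d$ have bounded second moments.

For a symmetric matrix $Q$, the covariance and cumulant bounds in A1 give $\mathrm{var}(\boldsymbol\epsilon^TQ\boldsymbol\epsilon)\le C\|Q\|_F^2$. The matrix in (A.3) has rank at most $q$ and norm at most 16. This proves the variance bound.

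The vector $\mathbf D_0v$ is the sequence $(1-z)v$ with its two end terms deleted. Thus $Q_k$ differs from the Toeplitz matrix of $\phi_k$ by a matrix of rank at most 4 and norm at most 8. The covariance matrix of $\mathbf D_1\boldsymbol\epsilon$ is the Toeplitz matrix of $f_1$. The mean of (A.3) is therefore $\mathrm{tr}(P\phi_kPf_1)+O(1)$, and Lemma 2 applies. ∎

Lemmas 4–6 prepare the lower bounds.

**Lemma 4.** (i) *Let $\sigma$ be a real polynomial with $\sigma(0)=1$, and let $N_0=p+q_0$. For $v\in\mathbb R^{N_0}$, put $v_t^*=v_{N_0-1-t}$. Then $v$ is orthogonal to $z^k\sigma$ for all $0\le k<p$ if and only if $\sigma v^*\equiv w\pmod{z^{N_0}}$ for some polynomial $w$ of degree less than $q_0$.*

(ii) *Let $\zeta_1,\ldots,\zeta_{q_0}$ lie in the closed unit disc, with $|\zeta_i-\zeta_j|\ge|i-j|/M$. If $\deg w<q_0$, then*

$$\sup_{|z|\le1}|w(z)|\le e^{4M}\max_j|w(\zeta_j)|.$$

*Proof:* The inner product of $v$ and $z^k\sigma$ is the coefficient of $z^{N_0-1-k}$ in $\sigma v^*$, which proves (i). For (ii), the moduli of the Lagrange basis polynomials have sum at most

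$$\sum_{j=1}^{q_0}\frac{(2M)^{q_0-1}}{(j-1)!\,(q_0-j)!}=\frac{(4M)^{q_0-1}}{(q_0-1)!}\le e^{4M}.\qquad∎$$

**Lemma 5.** *The polynomial*

$$a_L(z)=\prod_{j=1}^L\big(1+z^{4^j}+z^{2\cdot4^j+1}\big)$$

*has coefficients in $\{0,1\}$ and degree less than $4^{L+1}$. As $L\to\infty$, the function $L^{-1}\log|a_L(e^{\mathrm i\lambda})|$ converges in measure to a continuous even function $b(\lambda)\ge0$ that is strictly increasing on $[0,\pi]$.*

*Proof:* The product of the first $j-1$ factors has degree less than $4^j$. Its three translates under multiplication by the $j$th factor therefore have disjoint supports. This proves the first statement.

Let $F(z,w)=1+w+zw^2$, and let $b(\lambda)$ be the mean of $\log|F(e^{\mathrm i\lambda},w)|$ over $|w|=1$. The two roots $w_1,w_2$ satisfy $|w_1w_2|=1$. By Jensen's formula their moduli are $e^{\pm b(\lambda)}$, so

$$4\cosh\{2b(\lambda)\}=|w_1+w_2|^2+|w_1-w_2|^2=1+|1-4e^{\mathrm i\lambda}|.$$

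This gives the stated properties of $b$.

Put $Y_L(\lambda)=L^{-1}\sum_{j\le L}\log|F(e^{\mathrm i\lambda},e^{\mathrm i4^j\lambda})|$, which is the function in the lemma. By Borel's normal number theorem, $\{4^j\lambda\}$ is equidistributed modulo $2\pi$ for almost every $\lambda$. Apply this to the continuous truncations $\max(\log|F|,-A)$ and let $A\to\infty$. It follows that $\limsup Y_L\le b$ almost everywhere. Since $Y_L\le\log3$, we get $\langle(Y_L-b)_+\rangle\to0$.

For any nonzero polynomial $F$, the mean of $\log|F(z,z^j)|$ over the circle tends, as $j\to\infty$, to the mean of $\log|F|$ over the torus (Boyd (1981); Lawton (1983)). Hence $\langle Y_L\rangle\to\langle b\rangle$. Together, the two limits give $\langle|Y_L-b|\rangle\to0$. ∎

**Lemma 6.** *There is a constant $c_0>0$ with the following property. Suppose that $q_0\to\infty$ and $q_0\le c_0(p\log p)^{1/2}$, and put $N_0=p+q_0$. There are polynomials $s_0$, with coefficients in $\{0,1\}$ and $s_0(0)=1$, such that the $q_0$-dimensional space*

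$$V_0=\{v\in\mathbb R^{N_0}:v\perp z^k(1-z)s_0,\ 0\le k<p\}$$

*satisfies $\int_{|\lambda|\le3\pi/4}K_{V_0}(\lambda)\,d\lambda=o(q_0)$.*

*Proof:* We show that $V_0$ is governed by the zeros of $s_0$ that lie deepest inside the unit disc, and we place almost all of these near $-1$. All bounds below are for large $p$.

*Step 1: choice of $s_0$.* Put $\eta=\{b(\pi)-b(5\pi/6)\}/6$ and $b_i=b(5\pi/6)+i\eta$. The set $\mathcal I=\{b\ge b_5\}$ is an arc around $\pi$, of length $0<|\mathcal I|<\pi/3$. Take $M=\lceil80q_0/|\mathcal I|\rceil$, and let $L$ be the largest integer with $4^{L+1}\le M^{1/4}$. Set

$$a=a_L,\qquad s_0=1+z^Ma,\qquad\sigma=(1-z)s_0.$$

We have $L\ge c\log M$ and $M^2/\log M\le Cc_0^2p$. For a sufficiently small $c_0$, therefore,

$$\eta LN_0/M\ge8M,\qquad N_0/M\ge p^{1/3}.\tag{A.4}$$

By Lemma 5, the set $\mathcal G=\{\lambda\in\mathcal I:|a(e^{\mathrm i\lambda})|\ge e^{Lb_4}\}$ has measure at least $|\mathcal I|/2$, and

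$$\mathrm{meas}\{|\lambda|\le5\pi/6:|a(e^{\mathrm i\lambda})|\ge e^{Lb_1}/2\}=o(1).\tag{A.5}$$

*Step 2: zeros of $s_0$.* On the closed unit disc, $|a|\le M^{1/4}$. A zero $\zeta$ there satisfies $|\zeta|^{-M}=|a(\zeta)|$, and hence $1-|\zeta|\le(\log M)/M$. On $|z|\le e^{1/M}$ we have $|a'|\le2M^{1/2}$, so $a$ changes by $o(1)$ over distances $O\{(\log M)/M\}$. Uniformly for $|z_0|\le1$ and $|\xi|\le1$,

$$s_0(z_0e^{\xi/M})=1-e^\xi+s_0(z_0)e^\xi+O(M^{-1/2}).$$

On $|\xi|=1$ we have $|1-e^\xi|\ge3-e$. Rouché's theorem gives the following fact.

(Z) If $|z_0|\le1$ and $|s_0(z_0)|\le1/100$, then $s_0(z_0e^{\xi/M})$ has exactly one zero in $|\xi|<1$, counted with multiplicity. Its modulus on $|\xi|=1$ is at least $1/4$.

We draw three conclusions from (Z).

(a) *The zeros in the closed unit disc are simple, and their arguments are at least $1/(2M)$ apart.* Simplicity follows from (Z). If zeros $\zeta,\zeta'$ have closer arguments, then $|\zeta/\zeta'|^M=|a(\zeta')/a(\zeta)|=1+o(1)$. Thus $\zeta'=\zeta e^{\xi/M}$ with $|\xi|<1$, and (Z) gives $\zeta'=\zeta$.

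(b) *There are zeros $\zeta_1,\ldots,\zeta_{q_0}$ with $|\zeta_j|^M\le e^{-Lb_3}$ and $|\zeta_i-\zeta_j|\ge|i-j|/M$.* A maximal $20/M$-separated subset of $\mathcal G$ has at least $M|\mathcal I|/80\ge q_0$ points. For each such point $\lambda$, choose $z_0$ with $z_0^M=-1/a(e^{\mathrm i\lambda})$ and argument within $\pi/M$ of $\lambda$. Then $s_0(z_0)=o(1)$. By (Z), there is a zero $\zeta$ with $|\zeta|^M\le e^{1-Lb_4}\le e^{-Lb_3}$ and argument within $5/M$ of $\lambda$. These zeros have moduli at least $1/2$, and their arguments are $10/M$-separated in an arc of length less than $\pi/2$. Numbering them by argument gives the claim.

(c) *There is a radius $\varrho$ with $e^{-Lb_2}\le\varrho^M\le e^{-Lb_1}$ such that $|s_0|\ge1/(8M)$ on $|z|=\varrho$.* The polynomial $s_0$ has at most $2M$ zeros, and $\eta L>4$. We can therefore choose $\varrho$ in this range so that $|M\log(|\zeta|/\varrho)|\ge1/M$ for every zero $\zeta$. Suppose that $|z_0|=\varrho$ and $|s_0(z_0)|\le1/100$. The zero $\xi_0$ in (Z) then has $|\xi_0|\ge1/M$. The minimum modulus principle, applied to $s_0(z_0e^{\xi/M})/(\xi-\xi_0)$, gives $|s_0(z_0)|\ge|\xi_0|/8$.

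Since $\varrho^M\to0$, we also have $1-\varrho\ge1/M$. Let $Z$ be the set of zeros of $s_0$ in $|z|<\varrho$.

*Step 3: approximation of $V_0$.* Let $v\in V_0$ with $\|v\|=1$. By Lemma 4(i), $\sigma v^*=w+z^{N_0}w_1$ with $\deg w<q_0$. The absolute sum of the coefficients of $w_1$ is at most $4M^{1/4}N_0^{1/2}\le N_0$. Evaluating at the zeros in (b) and using Lemma 4(ii), we obtain

$$\sup_{|z|\le1}|w(z)|\le N_0\exp(4M-Lb_3N_0/M).$$

For every integer $t<N_0$, including negative $t$, the number $v_t^*$ is the residue at zero of $w(z)/\{\sigma(z)z^{t+1}\}$. Hence

$$v_t^*+\sum_{\zeta\in Z}\frac{w(\zeta)}{\sigma'(\zeta)}\zeta^{-t-1}=\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}\frac{w(z)}{\sigma(z)z^{t+1}}\,dz.$$

On the contour, $|\sigma|\ge1/(8M^2)$. Also $\sum_{t<N_0}\varrho^{-t}\le M\varrho^{-N_0}$. The moduli of the right-hand sides therefore sum to at most

$$\varepsilon_p=8M^3N_0\exp(4M-\eta LN_0/M),$$

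which tends to zero by (A.4). Reversing time, we find that $v$ is within $\varepsilon_p$, in the absolute sum of coefficients, of a function

$$\widetilde v(z)=\sum_{\zeta\in Z}\frac{c_\zeta}{1-\zeta z}.$$

The span of the functions $(1-\zeta z)^{-1}$, $\zeta\in Z$, has the Takenaka–Malmquist orthonormal basis (see Garcia, Mashreghi, and Ross (2016)). On the unit circle, the squared moduli of its elements are the Poisson kernels

$$\mathcal P_\zeta(\lambda)=\frac{1-|\zeta|^2}{|1-\zeta e^{\mathrm i\lambda}|^2},\qquad \zeta\in Z.$$

Thus $|v(e^{\mathrm i\lambda})|\le(1+\varepsilon_p)\{\sum_Z\mathcal P_\zeta(\lambda)\}^{1/2}+\varepsilon_p$. Notation 2 now gives

$$K_{V_0}\le1+5\sum_{\zeta\in Z}\mathcal P_\zeta.\tag{A.6}$$

*Step 4: counting.* If $\zeta\in Z$, then $|a(\zeta)|>e^{Lb_1}$. Hence $|a|\ge e^{Lb_1}/2$ on the arc of length $1/(2M)$ centered at $\arg\zeta$. These arcs do not overlap, by (a). By (A.5), only $o(M)$ members of $Z$ have $|\arg\zeta|\le5\pi/6$, and each of them has $\int\mathcal P_\zeta=2\pi$.

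For each of the at most $2M$ other members, $\mathcal P_\zeta\le C(\log M)/M$ on $|\lambda|\le3\pi/4$. Integrating (A.6) over this interval gives $o(M)+O(\log M)=o(q_0)$. ∎

**Lemma 7.** *Assume B2, and put $T=\lfloor q/\{2(\ell+1)\}\rfloor$. There is a $\beta<1$, depending only on the law of the stimuli, such that $\mathbf X_{m+T}$ has full column rank with probability at least $1-n^2\beta^{q/(2\ell)}$.*

*Proof:* Let $\beta$ be the largest probability that a stimulus vector lies in a given affine hyperplane. The law has finite support and is not contained in a hyperplane, so $\beta<1$.

Fix $1\le m'\le m+T$. For $i\ge T$, consider the rows $\{x_j(i-k):1\le j\le\ell,\ 0\le k<m'\}$. Let $\mathcal K_i$ be the common kernel of rows $T,\ldots,i-1$, and let $\mathcal L_i\subset\mathbb R^\ell$ be its projection onto the lag-zero coordinates. Call row $i$ *idle* if $\mathcal K_{i+1}=\mathcal K_i$.

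The space $\mathcal K_i$ depends only on the stimuli up to time $i$. Row $i$ contains the new stimulus vector, at time $i+1$, in its lag-zero coordinates. If $\mathcal L_i\ne\{0\}$, the conditional probability that row $i$ is idle is therefore at most $\beta$.

Suppose that row $i$ is idle, so that it is a combination of earlier rows. By the Toeplitz structure, row $i+1$ agrees at all lags $k\ge1$ with a combination of rows $T+1,\ldots,i$. On $\mathcal K_{i+1}$ it thus acts only through the lag-zero coordinates. If row $i+1$ is not idle, then $\dim\mathcal L_{i+2}<\dim\mathcal L_{i+1}$. While $\mathcal L_i$ remains nonzero, the idle rows consequently form at most $\ell$ runs of consecutive indices.

Now suppose that $\mathbf X_{m+T}$ has a nonzero kernel vector, whose smallest lag with a nonzero coefficient is $k_0$. Shift this vector by $k_0$ and take $m'=m+T-k_0$. This shows that $\mathcal L_{N-k_0}\ne\{0\}$. Among rows $T,\ldots,N-k_0-1$, at least

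$$N-k_0-T-\ell m'\ge q-(\ell+1)T\ge q/2$$

are idle. Some run therefore has length at least $q/(2\ell)$. A union bound over $m'$ and the start of the run completes the proof. ∎

**Proof of Theorem 1.** In Lemma 1, take $\mu=m$ and $u=\lceil k(m\log n)^{1/2}\rceil$. Since $m\log n\ge1$,

$$|\tau_k|\le\ell+2\ell\{2k+k(m\log n)^{1/2}\}+4k\ell(m\log n)^{1/2}\le11k\ell(m\log n)^{1/2}.\qquad∎$$

**Proof of Theorem 2.** By Theorem 1,

$$|\langle\phi_kf_1K\rangle-q\gamma_e(k)|\le11\ell(m\log n)^{1/2}\|\phi_kf_1\|_*\le C(k+1)\ell(m\log n)^{1/2}.$$

With Lemma 3, this gives $E|n\widehat\gamma_e(k)/q-\gamma_e(k)|^2\le C(k+1)^2r_n^2$.

Lemma 1 of Guo and Zhang (2015) states that $\|A_g^{-1}\|_1\le Cg^4$ and $\|A_g^{-1}B_g\|_1\le Cg^2$ for $g\ge1$. Put

$$W=\|A_g^{-1}(n\widehat{\boldsymbol\gamma}_e/q-\boldsymbol\gamma_e)\|_1,\qquad t_g=\sum_{k>g}k^2|\gamma(k)|.$$

Minkowski's inequality and (2.1) give

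$$E(W^2)\le Cg^{12}r_n^2,\qquad\|n\widehat{\boldsymbol\gamma}/q-\boldsymbol\gamma\|_1\le W+Ct_g.\tag{A.7}$$

Fix a small $c>0$ and take $n$ large. On $\{W\le c\}$ we have $n\widehat\gamma(0)/q\ge\gamma(0)/2$. The factor $n/q$ cancels in $\widehat\rho$, and $\sum_k|\gamma(k)|<\infty$. Hence $\|\widehat{\mathbf R}-\mathbf R\|_\infty\le C(W+t_g)$ on this event. Since $\Pr(W>c)\le Cg^{12}r_n^2\to0$, the first claim follows.

A strictly positive symbol with absolutely summable coefficients has Toeplitz sections whose inverses are uniformly bounded in $\|\cdot\|_\infty$ (Baxter (1963)). Under A4, therefore, $\sup_n\|\mathbf R^{-1}\|_\infty<\infty$. Decrease $c$ so that $\|\mathbf R^{-1}\|_\infty\|\widehat{\mathbf R}-\mathbf R\|_\infty\le1/2$ on $\{W\le c\}$. On this event $\widehat{\mathbf R}$ is positive definite, $\|\widehat{\mathbf R}^{-1}\|_\infty\le C\le Dn^\omega$, and

$$\|\widehat{\mathbf R}_*^{-1}-\mathbf R^{-1}\|_\infty\le C(W+t_g).$$

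On the complement, the error is at most $Cn^\omega$. By (A.7), the second claim follows, and the mean squared error is at most $C\delta_n^2+Cn^{2\omega}g^{12}r_n^2$. ∎

**Proof of Theorem 3.** For every $g\ge1$, the first two rows of $\widehat{\boldsymbol\gamma}_e=A_g\widehat{\boldsymbol\gamma}$ give

$$2+3\frac{\widehat\gamma_e(1)}{\widehat\gamma_e(0)}=\frac{5\widehat\rho(1)-8\widehat\rho(2)+3\widehat\rho(3)}{6-8\widehat\rho(1)+2\widehat\rho(2)}.$$

If $\|\widehat{\mathbf R}-\mathbf I\|_\infty\le1/2$, the denominator on the right is at least 2, and the numerator has modulus at most $8\|\widehat{\mathbf R}-\mathbf I\|_\infty$. Thus

$$\|\widehat{\mathbf R}-\mathbf I\|_\infty\ge\min\Big\{\frac12,\ \frac14\Big|2+3\frac{\widehat\gamma_e(1)}{\widehat\gamma_e(0)}\Big|\Big\}.\tag{A.8}$$

The right-hand side does not depend on $g$.

Let $q_0=\min\{q,\lfloor c_0(p\log p)^{1/2}\rfloor\}$, and take $s_0$ from Lemma 6. Use the design generated by $s=z^{q-q_0+1}s_0$. The columns of $\mathbf X$ are the truncations of $z^{q-q_0+k}(1-z)s_0$, $0\le k<p$. They are linearly independent, and the first $q-q_0$ rows of $\mathbf X$ vanish. Hence A3 holds and

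$$K=q-q_0+K_{V_0}.$$

Put $\Lambda=n\{2\widehat\gamma_e(0)+3\widehat\gamma_e(1)\}$ and $\psi=|1-z|^4(2+3\cos\lambda)$. Then $\langle\psi\rangle=0$, and $\psi\le-1$ for $3\pi/4\le|\lambda|\le\pi$. Since $\langle K_{V_0}\rangle=q_0$, Lemmas 3 and 6 give

$$E(\Lambda)=\langle\psi K_{V_0}\rangle+O(1)\le-q_0+o(q_0),\qquad\mathrm{var}(\Lambda)\le Cq.$$

The assumptions imply $q_0^2/q\to\infty$, so $\Lambda\le-q_0/2$ with probability tending to one. Lemma 3 also gives $n\widehat\gamma_e(0)\le17q$ with probability tending to one. On these events, the right-hand side of (A.8) is at least $q_0/(136q)$. This proves the theorem. ∎

**Proof of Theorem 4.** Put $J=\lfloor n^{1/2}/2\rfloor-1$ and $M=\lceil n/(J+1)\rceil$. For large $n$,

$$J+q<M-J\le n-JM\le M.$$

Use the design generated by $s=1+z^M(1+z)$. Let $U\subset\mathbb R^n$ be the orthogonal complement of the columns of $\mathbf S$, so that $\dim U=q+1$. Expanding $1/s$ in Lemma 4(i) shows that the reversed elements of $U$ are exactly

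$$v^*(z)=\sum_{j=0}^J(-1)^jz^{jM}(1+z)^jw(z),\qquad\deg w\le q.$$

The summands have disjoint supports. For $w=1$, the number $v^*(1)=\sum_{j\le J}(-2)^j$ is odd and hence nonzero. The constant vector is therefore not in the column space of $\mathbf S$, and A3 holds.

Let $\|v\|=1$. Then $\|(1+z)^Jw\|\le1$. Since $|1+z|\ge2^{1/2}$ for $0\le\lambda\le\pi/2$, we have $|w|\le n^{1/2}2^{-J/2}$ on that arc. Apply Lemma 4(ii), with $q+1$ in place of $M$, to $q+1$ points of the arc with spacing $\pi/\{2(q+1)\}$. For $|\lambda|\ge2\pi/3$ we have $|1+z|\le1$, and so

$$|v(e^{\mathrm i\lambda})|\le(J+1)\sup_{|z|\le1}|w(z)|\le n\,e^{4(q+1)}2^{-J/2}.$$

Because $4/25<(\log2)/4$, it follows that $K_U\to0$ uniformly on $2\pi/3\le|\lambda|\le\pi$.

Let $\boldsymbol\epsilon^0$ be i.i.d. $N(0,1)$. Let $\boldsymbol\xi$ be an independent stationary Gaussian process whose spectral density $f_\xi$ is smooth, not identically zero, and supported on that arc. Both $\boldsymbol\epsilon^0$ and $\boldsymbol\epsilon^1=\boldsymbol\epsilon^0+\boldsymbol\xi$ satisfy A1 and A4. Their lag-one autocorrelations are $0$ and $-2c$, for some $c>0$.

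Write $\boldsymbol\xi=\mathbf S\mathbf h_\xi+P_U\boldsymbol\xi$. Conditioning on $\boldsymbol\xi$ shows that the total variation distance between the laws of $\boldsymbol\epsilon^1$ and $\mathbf S\mathbf h_\xi+\boldsymbol\epsilon^0$ is at most

$$E\|P_U\boldsymbol\xi\|\le\langle f_\xi K_U\rangle^{1/2}\to0.$$

The first law is the model with errors $\boldsymbol\epsilon^1$ and $\mathbf h=\mathbf 0$. The second is a mixture, over $\mathbf h$, of models with errors $\boldsymbol\epsilon^0$. No matrix is at distance less than $c$ from both autocorrelation matrices. The two error probabilities therefore have sum at least $1-o(1)$. ∎

**Proof of Corollary 1.** Under statement 1 we have $r_n\to0$, and Theorem 2 applies with $g_n=\lceil r_n^{-1/12}\rceil$.

If statement 1 fails, pass to a subsequence on which $q=O\{(n\log n)^{1/2}\}$ and either $q\to\infty$ or $q$ is bounded. The proofs of Theorems 3 and 4 hold along subsequences. In the first case, Theorem 3 contradicts statement 2. In the second case Theorem 4 does, because $\widehat{\mathbf R}$ does not depend on $\mathbf h$. ∎

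**Proof of Theorem 5.** By Lemma 7, the matrix $\mathbf X_{m+T}$, and hence $\mathbf X$, has full column rank with probability tending to one. Condition on any such design. The bounds below are uniform over these designs.

For fixed $k$, Lemma 1 with $\mu=m+T$ and $u=T-k$ gives

$$|\tau_k|=O(n\log n/q)=o(q^{1/2}).$$

Under B1, each $\phi_kf_1$ is a fixed trigonometric polynomial. Lemma 3 therefore yields $E\{n\widehat\gamma_e(k)\}=q\gamma_e(k)+o(q^{1/2})$ for $0\le k\le g$.

Fix a nonzero vector $\mathbf c\in\mathbb R^{g+1}$, and put $\phi=\sum_kc_k\phi_k$ and $Q=\sum_kc_kQ_k$. By (A.3),

$$n\mathbf c^T\widehat{\boldsymbol\gamma}_e=\boldsymbol\epsilon^T\mathbf D_1^TPQP\mathbf D_1\boldsymbol\epsilon+O_P(1).$$

The quadratic form is a weighted sum of independent $\chi_1^2$ variables with bounded weights. By Lemma 2 and the finite-rank comparison in Lemma 3, its variance is

$$2\,\mathrm{tr}\{(PQPf_1)^2\}=2\langle\phi^2f_1^2K\rangle+O(1)=q\,\mathbf c^T\Omega\mathbf c+o(q).$$

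Here $\mathbf c^T\Omega\mathbf c>0$, since $\phi f_1$ is a nonzero trigonometric polynomial. Lyapunov's theorem and the Cramér–Wold device give

$$q^{1/2}(n\widehat{\boldsymbol\gamma}_e/q-\boldsymbol\gamma_e)\xrightarrow{D}N(\mathbf 0,\Omega).$$

Finally, $\boldsymbol\gamma=A_g^{-1}\boldsymbol\gamma_e$ under B1, and the factor $n/q$ cancels in $\widehat{\boldsymbol\rho}$. The delta method completes the proof. ∎
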